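\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}

\begin{document}
\title{Mechanism Design for Accessibility in Directed Networks:\\
The Tradeoff between Length and Social Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner wants to make a prelocated facility easier to reach by providing free transport over a range of limited total length. Agents report their locations and bear the remaining travel distance, and there are no payments. On a line, the optimal range for the social cost can be chosen in a strategyproof way. We study arbitrary directed networks with $m$ vertices, with the agents at vertices. A mechanism may use length $\beta d$ and is compared with the best range of length $d$. Running time is not restricted.

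For every fixed $\epsilon>0$ and all $\beta\ge2+\epsilon$, we prove that the best worst-case approximation ratio of randomized strategyproof mechanisms for the social cost is
\[
\Theta\Big(1+\frac{\log m}{\beta\log\beta}\Big).
\]
Thus no constant multiple of the budget buys a constant ratio, and a multiple of order $\log m/\log\log m$ is both necessary and sufficient. The upper bound is attained by lotteries over deterministic group strategyproof mechanisms whose ranges are connected to the facility. The lower bound holds for all mechanisms that are strategyproof in expectation, including those that leave gaps in the range to deter misreports. With length only $(1+\epsilon)d$, where $0<\epsilon\le1$, we obtain the ratio $O(\epsilon^{-1}\log m\log(2n))$ for $n$ agents.
\end{abstract}

\section{Introduction}

Facility location problems (FLPs) are the standard testing ground of approximate mechanism design without money \cite{PT,survey}. Agents report where they are, and a planner uses the reports to place a facility. The planner wants short travel distances, but must also ensure that no agent gains by lying.

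\paragraph{Accessibility Ranges.}
A school or a hospital often cannot be moved, and the planner can only improve the way there. Chan, Lin, Wang and Xie \cite{CLWX} model this by an \emph{accessibility range}: an interval of the real line, of length at most $d$, inside which travel is free. They have school buses and campus shuttles in mind. For the social cost, they show that an optimal range can be selected by a group strategyproof mechanism.

On a line every agent has one route to the facility, so the value of a piece of road is simply the number of agents who cross it. In a transport network, agents can choose among routes. The planner then needs to know how much each agent would lose on her second choice, and this is what a strategic agent would exaggerate.

\paragraph{Our Approach: Directed Networks and Extra Length.}
We let the network be any directed graph. Directions describe one-way streets, and also timetables, through time-expanded networks. Several interchangeable facilities can be merged into one vertex. A range covers arcs or parts of arcs, and an agent pays the uncovered length of her cheapest route.

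For example, let $o$ be the facility, and let the arcs $(u,v),(v,o),(w,v),(w,o)$ have lengths $2,3,1,2$. If the range covers $(v,o)$, agents at $u,v,w$ pay $2,0,1$. If it covers $(u,v)$ and half of $(w,o)$, they pay $3,3,1$.

A planner can compensate for strategic behavior by tolerating a higher social cost or by providing more service. We ask how one is traded for the other. A mechanism has \emph{length factor} $\beta$ if its range never exceeds length $\beta d$, while the benchmark remains the best range of length $d$.

\paragraph{Our Contributions.}
We consider the social cost of $n$ agents located at vertices of a network with $m$ vertices. We determine the tradeoff up to constant factors for all $\beta\ge2+\epsilon$ (Theorem~\ref{thm:main}); see Table~\ref{tab:results}.

\begin{itemize}
\item A random serial dictatorship confined to a ball around the facility has ratio $O(\epsilon^{-1}\log m)$ with length factor $2+\epsilon$. With length factor $1+\epsilon$ its ratio is $O(\epsilon^{-1}\log m\log(2n))$ (Theorem~\ref{thm:small}).
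\item For $\beta\ge18$, a second mechanism has ratio $O(1+\log m/(\beta\log\beta))$ (Theorem~\ref{thm:large}). Both mechanisms are group strategyproof for every outcome of their random choices.
\item For all $\beta\ge1$ and $m\ge 2$, there is an acyclic network on which every mechanism that is strategyproof in expectation has ratio $\Omega(1+\log m/(\beta\log(2\beta)))$, for a suitable $n$ (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case ratios of randomized mechanisms for the social cost ($0<\epsilon\le1$).}
\label{tab:results}
\medskip
\begin{tabular}{ccc}
\toprule
Length factor & Upper bound & Lower bound\\
\midrule
$1+\epsilon$ & $O(\epsilon^{-1}\log m\log(2n))$ & $\Omega(\log m)$\\
$2+\epsilon$ & $O(\epsilon^{-1}\log m)$ & $\Omega(\log m)$\\
$\beta\ge18$ & $O\big(1+\frac{\log m}{\beta\log\beta}\big)$ & $\Omega\big(1+\frac{\log m}{\beta\log\beta}\big)$\\
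\bottomrule
\end{tabular}
\end{table}

The upper bounds rest on a geometric lemma: a directed tree of length $D$ can be described approximately at all scales, at a total scale-weighted description length of $O(D\log m)$. This lets a small sample of agents, who are served as well as possible, stand in for the rest.

The lower bound has to overcome a feature of the model of \cite{CLWX}: a range need not reach the facility. Such ranges are dominated, but a mechanism can use a gap as a toll. With extra length, it can open a separate tolled route for agents who claim an urgent need, and so screen out false claims. We construct a network in which this would have to be done at many scales, and prove that different scales cannot share much of their tolled routes.

Our mechanisms are not claimed to run in polynomial time. Any mechanism with a finite ratio must connect all agents with length $\beta d$ whenever length $d$ suffices. For constant $\beta$ this task is NP-hard, since it includes approximating set cover \cite{DS}. The lower bound uses no complexity assumption and is due to incentives alone.

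\paragraph{Outline.}
Section~\ref{sec:model} defines the model. Section~\ref{sec:social} gives the mechanisms, and Section~\ref{sec:lower} proves the lower bound.

\paragraph{Related Work.}
The closest work is \cite{CLWX}, which also treats the maximum cost and strong group strategyproofness, all on the line. Other mechanisms for prelocated facilities add a shortcut to a line \cite{CW} or a link between two regions \cite{CLQW,QWLFL}. Strategyproof location of a point on an undirected network is studied in \cite{SV,AFPT}. Tree-shaped facilities of a given length are a classical subject in location theory without incentives \cite{HSL}. Caragiannis et al.\ \cite{CFFHT} proposed resource augmentation for mechanisms without money and analyzed serial dictatorship with enlarged facility capacities. Our length factor follows their viewpoint. We know of no earlier bounds for strategyproof ranges in directed networks.

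Several techniques come from elsewhere. Building a network for a random sample is the idea of Gupta et al.\ \cite{GKPR}. Lemma~\ref{lem:sketch} is a majorizing-measure estimate \cite{Tal}, and its telescoping of logarithmic volumes is in the spirit of \cite{FRT}. Lemma~\ref{lem:uniform} applies McAllester's PAC-Bayesian argument \cite{McA} at each scale. Lemma~\ref{lem:predict} uses the information-theoretic analysis of posterior sampling \cite{HKS,RVR}, which has been combined with minimax duality in \cite{BDKP} and with chaining in \cite{GROS}. The network in the lower bound is built on a variant of the diamond graphs of Imase and Waxman \cite{IW}. Using degraded service in place of payments is known as money burning \cite{HR}.

\section{Preliminaries}\label{sec:model}

A \emph{network} is a simple directed graph $G=(V,E)$ with $m\ge2$ vertices, arc lengths $\ell_e\ge0$, and a facility $o\in V$ that every vertex can reach. Write $\dist(u,v)$ for the distance from $u$ to $v$, and put $\dist(u,S)=\min_{v\in S}\dist(u,v)$ and $\varphi(u)=\dist(u,o)$. The network and a budget $d>0$ are public. Each agent $i\in\{1,\dots,n\}$ has a private location $x_i\in V$, and $\mathbf x=(x_1,\dots,x_n)$ is the profile.

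A \emph{range} is a vector $R=(R_e)_{e\in E}$ with $0\le R_e\le\ell_e$, where $R_e$ is the covered length of $e$. Its \emph{length} is $|R|=\sum_eR_e$. The \emph{union} of ranges is their coordinatewise maximum. The \emph{cost} $c(x,R)$ is the distance from $x$ to $o$ under the lengths $\ell_e-R_e$. Clearly
\begin{equation}\label{eq:basic}
\varphi(x)-|R|\le c(x,R)\le\varphi(x).
\end{equation}
The \emph{social cost} is $\SC(\mathbf x,R)=\sum_ic(x_i,R)$, and $\OPT=\min_{|R|\le d}\SC(\mathbf x,R)$.

A range is \emph{rooted} if the head of every arc with $R_e>0$ has a fully covered path to $o$. On a line with arcs directed toward $o$, the rooted ranges correspond to the intervals containing $o$. A \emph{tree} always means a tree that contains $o$ and has all its arcs directed toward $o$. We identify a tree $T$ with the range that covers its arcs, so that $c(x,T)=\dist(x,V(T))$.

A randomized mechanism $f$ maps each profile to a random range. It has \emph{length factor} $\beta$ if always $|f(\mathbf x)|\le\beta d$, and \emph{approximation ratio} $\rho$ if $\E\,\SC(\mathbf x,f(\mathbf x))\le\rho\cdot\OPT$ for all $\mathbf x$. It is \emph{strategyproof} (SP) if
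\[
\E\,c(x_i,f(\mathbf x))\le\E\,c(x_i,f(x_i',\mathbf x_{-i}))\qquad\text{for all }\mathbf x,\ i,\ x_i'.
\]
A deterministic mechanism is \emph{group strategyproof} (GSP) if no joint misreport strictly lowers the cost of every member of the misreporting group. A randomized mechanism is \emph{universally GSP} if it is a report-independent lottery over deterministic GSP mechanisms. Such a mechanism is SP.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise. We start with two elementary lemmas.

\begin{lemma}\label{lem:opt}
For every profile there are a rooted optimal range $R^*$ and a tree $T^*$ such that $|T^*|\le2d$ and $c(x,T^*)\le2c(x,R^*)$ for all $x\in V$.
\end{lemma}
\begin{proof}
Take an optimal range $R$ and a spanning tree of cheapest paths to $o$. Let $n_e$ be the number of agents whose tree path uses $e$, so $\OPT=\sum_en_e(\ell_e-R_e)$. Spend the budget on the tree arcs in nonincreasing order of $n_e$, breaking ties in favor of arcs fewer steps from $o$. The resulting range $R^*$ maximizes $\sum_en_eR^*_e$, so it is optimal. Since $n_e$ does not decrease toward $o$, the range $R^*$ is a tree with at most one partly covered arc attached. Complete this arc if at least half of it is covered, and remove it otherwise. The resulting tree $T^*$ has length at most $2d$, and no uncovered arc length has more than doubled.
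\end{proof}

For $H>0$, a range is \emph{$H$-confined} if it is rooted and $R_{(u,v)}\le(H-\varphi(v))^+$ for every arc $(u,v)$. Unions of $H$-confined ranges are $H$-confined. An $H$-confined range \emph{serves} $x$ if $c(x,R)=(\varphi(x)-H)^+$. The next lemma shows that this is the best $x$ can hope for, and bounds the length needed.

\begin{lemma}\label{lem:serve}
\emph{(a)} If $R$ is $H$-confined, then $c(x,R)\ge(\varphi(x)-H)^+$ for all $x$.

\emph{(b)} A rooted range $R$ with $|R|\le H$ is $H$-confined. For each $x$, it extends to an $H$-confined range serving $x$ with added length at most $H$. If $|R|+c(x,R)\le H$, added length $c(x,R)$ suffices.
\end{lemma}
\begin{proof}
(a) Let $g=(\varphi-H)^+$. For an arc $e=(u,v)$ we have $g(u)\le(\ell_e+\varphi(v)-H)^+$. This is at most $\ell_e-R_e+g(v)$: if $\varphi(v)\ge H$ then $R_e=0$, and otherwise $R_e\le\min(\ell_e,H-\varphi(v))$. Now sum along a cheapest path.

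(b) If $R_e>0$ for $e=(u,v)$, a simple fully covered path from $v$ to $o$ avoids $e$. Hence $R_e+\varphi(v)\le|R|\le H$. To serve $x$, take the union with the last $\min(\varphi(x),H)$ units of a shortest path from $x$, which form a rooted range of length at most $H$. If $|R|+c(x,R)\le H$, we may instead fully cover a cheapest path of $x$. This gives a rooted range of length $|R|+c(x,R)$.
\end{proof}

To serve several vertices we take the union of these extensions. Its added length is at most the sum of the individual added lengths.

\section{The Social Cost}\label{sec:social}

Section~\ref{sec:sketch} proves the geometric lemma used by both mechanisms. Sections~\ref{sec:small} and~\ref{sec:large} treat small and large length factors.

\subsection{Sketches of Trees}\label{sec:sketch}

Regard each arc as a one-way segment, and extend $\dist$ to its interior points. The triangle inequality still holds. A vertex can reach an interior point only through the tail of its arc, so $c(x,T)$ is also the distance from $x\in V$ to the set of all points of $T$.

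Fix $D>0$ and let $\Delta_j=2^{-j}D$ for $j\ge0$. A finite set $S$ of points is a \emph{$j$-sketch} of a tree $T$ if
\[
|\dist(x,S)-c(x,T)|\le3\Delta_j\qquad\text{for all }x\in V.
\]

\begin{lemma}\label{lem:sketch}
There are finitely supported distributions $\mu_0,\mu_1,\dots$ on finite sets of points, depending only on the network and $D$, such that every tree $T$ with $|T|\le D$ satisfies
\[
\sum_{j\ge0}\Delta_jK_j(T)\le200\,D\ln m,\qquad\text{where }K_j(T)=-\ln\mu_j\{S:S\text{ is a $j$-sketch of }T\}.
\]
\end{lemma}
\begin{proof}
Let $J=\lceil\log_2m\rceil$. For $j>J$, let $\mu_j$ be uniform on the nonempty subsets of $V$. Since $V(T)$ is a $j$-sketch, these scales contribute at most $\Delta_Jm\ln2\le D\ln2$.

Cut each arc of length at most $D$ into $2^{J+1}<4m$ equal pieces, each of length at most $\Delta_J/2$. Let $W$ consist of $V$ and the cut points. Then $|W|\le4m^3\le m^5$.

\textbf{Step 1: a random process.} A \emph{chain} is a sequence $(w_0,w_1,\dots,w_{z+1})$ of points of $W$. Start with no chains. In stage $j=0,\dots,J$, do the following, with all choices independent.
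\begin{enumerate}
\item Refine each existing chain. Keep its two ends, and simultaneously replace each $w_i$, $1\le i\le z$, by two uniform points of
\[
C_i=\{w\in W:\dist(w_{i-1},w)\le4\Delta_j,\ \dist(w,w_{i+1})\le4\Delta_j\}.
\]
If $C_i$ is empty, use $W$ instead.
\item Choose a uniform number in $\{0,\dots,m-1\}$ and create that many chains $(u,u,v)$, each with uniform $u,v\in V$.
\end{enumerate}
Let $\mu_j$ be the law of the set consisting of $o$ and all points of all chains after stage $j$.

\textbf{Step 2: tracking a tree.} Build $T$ from $\{o\}$ by repeatedly adding a longest path of $T$ from a new vertex to the part already built. This splits $T$ into at most $m-1$ arc-disjoint paths of nonincreasing lengths. A path of length $\lambda$ is \emph{born} in stage $j$ if $\Delta_j/2<\lambda\le\Delta_j$, and we then put $\hat\lambda=\Delta_j$. The values $\hat\lambda$ sum to at most $2D$.

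Consider such a path, from $u$ to $v$. For $0<p<\lambda$, let $\gamma(p)$ be a point at length $p$ along it. Put $\gamma(p)=u$ for $p\le0$ and $\gamma(p)=v$ for $p\ge\lambda$. Thus $\dist(\gamma(p),\gamma(p'))\le p'-p$ whenever $p\le p'$. For a real interval $I=[a,b]$, define
\[
Q(I)=\{w\in W:\dist(\gamma(a),w)\le b-a,\ \dist(w,\gamma(b))\le b-a\}.
\]
By the triangle inequality, $I\subseteq I'$ implies $Q(I)\subseteq Q(I')$. Moreover, $Q(I)\neq\emptyset$ if $b-a\ge\Delta_J/2$, because the part of the path from $\gamma(a)$ to $\gamma(b)$ then contains a point of $W$.

A chain \emph{tracks} the path after stage $j$ if $w_0=u$, $w_{z+1}=v$, $z=\hat\lambda/\Delta_j$, and
\[
w_i\in Q([(i-1)\Delta_j,i\Delta_j])\qquad(0\le i\le z+1).
\]
The last condition is automatic for $i=0$ and $i=z+1$. The chain $(u,u,v)$ tracks the path in the stage of its birth. Call stage $j$ \emph{successful} if the chains track the paths born so far, with exactly one chain for each path.

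After a successful stage $j$, the generated set $S$ is a $j$-sketch. Indeed, every point of $S$ reaches $T$ within distance $\Delta_j$. Conversely, every vertex of $T$ reaches $o$ or a path born so far within $\Delta_j/2$, by the choice of the paths. A point at position $p<\lambda$ on such a path, with $(i-1)\Delta_j\le p<i\Delta_j$, reaches $w_{i+1}$ within $2\Delta_j$ through $\gamma(i\Delta_j)$. A point at position $\lambda$ reaches $v$ at distance zero.

\textbf{Step 3: the probability of success.} Suppose that stage $j-1$ was successful. Let $w_i$ be an inner point of a chain, with interval $I=[a,b]$ of length $2\Delta_j$. The tracking conditions for $w_{i-1}$ and $w_{i+1}$ give
\[
Q(I)\subseteq C_i\subseteq Q([a-2\Delta_j,b+2\Delta_j]).
\]
The new point drawn for a half $I'$ of $I$ therefore lies in $Q(I')$ with probability $|Q(I')|/|C_i|$. Put $\psi(p,t)=\ln|Q([p-t,p+t])|$. For $t\ge\Delta_J/4$, this is nondecreasing in $t$ and lies in $[0,\ln|W|]$. For every $p$ in the middle half of $I'$,
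\[
\ln\frac{|C_i|}{|Q(I')|}\le\psi(p,4\Delta_j)-\psi(p,\Delta_j/4).
\]
The right side is nonnegative for all $p$, so
\[
\Delta_j\ln\frac{|C_i|}{|Q(I')|}\le2\int_{I'}\big(\psi(p,4\Delta_j)-\psi(p,\Delta_j/4)\big)\,dp.
\]
This bound does not depend on the earlier random choices. In each stage the halves $I'$ tile $[0,\hat\lambda]$. For fixed $p$, the sum of the integrands over the stages telescopes to at most $4\ln|W|$. All refinements of one path thus contribute at most $8\hat\lambda\ln|W|$.

Choosing the right number of new chains has probability $1/m$ in each stage, and choosing the right ends has probability $1/m^2$ for each path. Hence, given success in all earlier stages, stage $j$ succeeds with probability at least $\exp(-b_j)$, for numbers $b_j\ge0$ with
\[
\sum_{j\le J}\Delta_jb_j\le2D\ln m+2D\,(2\ln m+8\ln|W|)\le86\,D\ln m.
\]
Since $K_j(T)\le b_0+\dots+b_j$, we get $\sum_{j\le J}\Delta_jK_j(T)\le172\,D\ln m$. Adding the scales $j>J$ proves the lemma.
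\end{proof}

Say that $x$ is \emph{$j$-near} $S$ if $\dist(x,S)\le4\Delta_j$. If $S$ is a $j$-sketch of $T$, then
\begin{equation}\label{eq:near}
c(x,T)\le\Delta_j\ \Longrightarrow\ x\text{ is $j$-near }S\ \Longrightarrow\ c(x,T)\le7\Delta_j.
\end{equation}
We also record three bounds on geometric sums. For $z\ge0$ and $\theta\ge0$,
\begin{gather}
\min(z,D)\le\sum_{j\ge0}7\Delta_j\one[z>7\Delta_j],\qquad
\sum_{j\ge0}\Delta_j\one[z>\Delta_j]\le2\min(z,D),\label{eq:dyadic}\\
\sum_{s=1,2,4,\dots}\frac{\min(1,s^2\theta^2)}{s}\le4\theta.\label{eq:sum}
\end{gather}

\subsection{Mechanisms with a Small Length Factor}\label{sec:small}

Fix $0<\epsilon\le1$ and $h\in\{1,2\}$. Let $H=(1+\epsilon)d$, and let $\mathcal R$ be the set of $H$-confined ranges of length at most $hH$. This set is a finite union of polytopes, so the minimum below is attained.

\begin{mechanism}\label{mec:small}
Order the agents uniformly at random, with reports $X_1,\dots,X_n$.

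If some range in $\mathcal R$ serves all reports, return one.

Otherwise, let $\tau$ be the first index such that no range in $\mathcal R$ serves $X_1,\dots,X_\tau$. Among the ranges in $\mathcal R$ that serve $X_1,\dots,X_{\tau-1}$, return one that minimizes $c(X_\tau,\cdot)$. Break ties by a fixed rule that depends only on $X_1,\dots,X_\tau$.
\end{mechanism}

\begin{lemma}\label{lem:gsp}
Mechanism~\ref{mec:small} is universally GSP.
\end{lemma}
\begin{proof}
Fix the order and the true profile, and put $\tau=n+1$ if everyone is served. Let $t$ be the position of the first member of a misreporting group. If $t<\tau$, she is served and cannot gain, by Lemma~\ref{lem:serve}(a). If $t=\tau$, the new outcome still serves $X_1,\dots,X_{\tau-1}$, and she already had her best such range. If $t>\tau$, the outcome does not change.
\end{proof}

The agent in position $\tau$ may choose a range that is bad for the others. We therefore need a bound that holds for all ranges serving a sample. Fix a profile and use Section~\ref{sec:sketch} with $D=4d$. Call a vertex $x$ \emph{local} if $\varphi(x)\le H$. For a sequence $Z$ of vertices, define
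\[
M(Z)=\max_T\ \frac1n\sum_{i:\,x_i\text{ local}}c(x_i,T),
\]
where $T$ ranges over the trees of length at most $D$ that contain all local entries of $Z$. Put $M(Z)=0$ if there is no such tree. Deleting entries of $Z$ cannot decrease $M(Z)$.

\begin{lemma}\label{lem:uniform}
If $Z_1,\dots,Z_s$ are the locations of independent uniformly random agents, then $\E\,M(Z_1,\dots,Z_s)=O(d\log m/s)$.
\end{lemma}
\begin{proof}
Let $p_j(S)$ be the fraction of agents who are local and not $j$-near $S$. Define
\[
\xi_j=\sum_S\mu_j(S)\exp(sp_j(S))\,\one[\text{every local }Z_t\text{ is $j$-near }S].
\]
The indicator has mean $(1-p_j(S))^s$, so $\E\,\xi_j\le1$.

Take any tree $T$ allowed in the maximum. Let $g_j$ be the fraction of agents who are local and have $c(x_i,T)>7\Delta_j$. By \eqref{eq:near}, every $j$-sketch $S$ of $T$ has indicator $1$ and $p_j(S)\ge g_j$. Thus $\xi_j\ge\exp(sg_j-K_j(T))$, which gives $sg_j\le K_j(T)+\xi_j$. Local agents have cost at most $H\le D$. By \eqref{eq:dyadic} and Lemma~\ref{lem:sketch},
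\[
M(Z_1,\dots,Z_s)\le\frac7s\Big(200\,D\ln m+\sum_j\Delta_j\xi_j\Big).
\]
Taking expectations completes the proof.
\end{proof}

\begin{theorem}\label{thm:small}
Mechanism~\ref{mec:small} is universally GSP, returns rooted ranges, and has length factor $h(1+\epsilon)$. Its approximation ratio for the social cost is $O(\epsilon^{-1}\log m)$ if $h=2$, and $O(\epsilon^{-1}\log m\log(2n))$ if $h=1$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gsp}, only the ratio remains. Take $R^*$ from Lemma~\ref{lem:opt}. By \eqref{eq:basic}, an agent at a nonlocal vertex $x$ has $c(x,R^*)>\epsilon d$. She pays at most $\varphi(x)\le d+c(x,R^*)\le(1+1/\epsilon)c(x,R^*)$. It remains to bound $\E\,\bar c$, where $n\bar c$ is the total cost of the local agents.

Generate the order by drawing agents independently and uniformly forever, keeping first appearances. Let $Z_1,Z_2,\dots$ be the drawn locations. Let $\sigma$ be the first index such that no range in $\mathcal R$ serves $Z_1,\dots,Z_\sigma$. If $\sigma=\infty$, then almost surely everyone is served and $\bar c=0$. Otherwise the output serves $Z_1,\dots,Z_{\sigma-1}$. Its zero-cost vertices are spanned by a fully covered tree of length at most $D$. Therefore $\bar c\le M(Z_1,\dots,Z_s)$ for every $s<\sigma$. Also, $\bar c\le H$ always.

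Put $a_t=\min\big(1,c(Z_t,R^*)/(\epsilon d)\big)$ and $\alpha=\OPT/(n\epsilon d)$, so that $\E\,a_t\le\alpha$. We claim that
\begin{equation}\label{eq:stop}
\sigma\le s\ \Longrightarrow\ a_1+\dots+a_s\ge h.
\end{equation}
Suppose that the sum is less than $h$, and extend $R^*$ by Lemma~\ref{lem:serve}(b) to serve $Z_1,\dots,Z_s$. If all $a_t<1$, the length is at most $d+h\epsilon d\le hH$. Otherwise $h=2$ and exactly one $a_t$ equals $1$, so the length is at most $d+H+\epsilon d=2H$. This proves \eqref{eq:stop}.

In particular, the event $\sigma\le4$ contributes at most $4\alpha H$ to $\E\,\bar c$. For $s=4,8,\dots$, let $U_s$ be the contribution of the event $s<\sigma\le2s$. By \eqref{eq:stop}, the indicator of this event is at most $\sum_{t\le2s}a_t$. If $h=2$, it is also at most $\sum_{t\ne t'\le2s}a_ta_{t'}$, because this sum is at least $A(A-1)$ with $A=\sum_{t\le 2s}a_t$. In each term, delete from $M(Z_1,\dots,Z_s)$ the one or two draws that occur in the product. At least $s/2$ draws remain, and they are independent of the product. Lemma~\ref{lem:uniform} now gives
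\[
U_s\le O\Big(\frac{d\log m}{s}\Big)\cdot(2s\alpha)^i\qquad\text{for each }i=0,\dots,h.
\]

\textbf{Case 1.} $h=2$. By \eqref{eq:sum} with $\theta=2\alpha$, we get $\E\,\bar c=O(\alpha d\log m)$.

\textbf{Case 2.} $h=1$. Each of the $O(\log(2n))$ terms with $s\le2n^2$ is $O(\alpha d\log m)$. The event $2n^2<\sigma<\infty$ requires that some agent is missed by $2n^2$ draws, so its probability is at most $n\exp(-2n)\le1/n$. If $\OPT\le\epsilon d$ the event is impossible, since length $H$ then serves everyone. Otherwise $1/n<\alpha$. So this event contributes at most $\alpha H$, and $\E\,\bar c=O(\alpha d\log m\log(2n))$.

Since $n\alpha d=\OPT/\epsilon$, both bounds follow.
\end{proof}

\subsection{Mechanisms with a Large Length Factor}\label{sec:large}

With more length, we can serve a sample and also build several trees that guess where the other agents are. In this subsection $D=2d$ and $H=2D$. Let $\mathcal T$ be the finite set of trees of length at most $D$. Define
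\[
\hat c(x,T)=\min(c(x,T),D),\qquad\Phi(y_1,\dots,y_t)=\min_{T\in\mathcal T}\sum_{i\le t}\hat c(y_i,T).
\]

\begin{lemma}\label{lem:predict}
For all $s,k\ge1$ there is a random map $A_s:V^s\to\mathcal T^k$ with the following property. For every $y\in V^{s+1}$, if $Y$ is an independent uniformly random reordering of $y$, then
\[
\E\min_{T\in A_s(Y_1,\dots,Y_s)}\hat c(Y_{s+1},T)\le\frac1{s+1}\Big(40\,\Phi(y)+\frac{4000\,D\ln m}{\ln(k+1)}\Big).
\]
\end{lemma}
\begin{proof}
There are finitely many maps and finitely many $y$. By the minimax theorem, it suffices to fix an arbitrary distribution of $y$ and find a random map that satisfies the inequality on average over $y$. Let $T=T(y)$ be a tree attaining $\Phi(y)$.

The map chooses $t\in\{0,\dots,s\}$ uniformly. It returns $k$ independent samples $T_1,\dots,T_k$ from the conditional law of $T$ given $Y_{\le t}=(Y_1,\dots,Y_t)$. For a given $t$, put $F_t=\min_lc(Y_{t+1},T_l)$. The pairs $(Y_{\le t},Y_{s+1})$ and $(Y_{\le t},Y_{t+1})$ have the same law. The average of the left side is therefore $\frac1{s+1}\sum_{t=0}^s\E\min(F_t,D)$.

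Fix a scale $j$. Given $T$, and independently of $Y$, draw $S$ from $\mu_j$ conditioned on being a $j$-sketch of $T$. This conditional law has relative entropy $K_j(T)$ with respect to $\mu_j$. By the chain rule and data processing for mutual information,
\begin{equation}\label{eq:info}
\sum_{t=0}^sI(S;Y_{t+1}\mid Y_{\le t})=I(S;Y)\le I(S;T)\le\E\,K_j(T).
\end{equation}

Fix $t$, a value of $Y_{\le t}$, and a value $x$ of $Y_{t+1}$. Let $\nu$ be the law of $S$ given $Y_{\le t}$, and let $\nu'$ be its law given also $Y_{t+1}=x$. Let $p$ and $p'$ be the probabilities that $x$ is not $j$-near $S$ under $\nu$ and $\nu'$. If we draw a sketch for each $T_l$ in the same way as for $T$, we obtain $k$ independent samples from $\nu$. By \eqref{eq:near}, the conditional probability of $F_t>7\Delta_j$ is at most $p^k$.

Put $\lambda=\ln(k+1)$. Apply the variational inequality $\mathrm{KL}(\nu'\|\nu)\ge\E_{\nu'}g-\ln\E_\nu\exp(g)$ to $g=-\lambda\one[x\text{ is not $j$-near }S]$. It gives
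\[
\mathrm{KL}(\nu'\|\nu)+\lambda p'\ge-\ln\Big(1-\frac{pk}{k+1}\Big)\ge\sum_{i=1}^k\frac{p^i}{i}\Big(\frac k{k+1}\Big)^i\ge\frac{\lambda p^k}{\mathrm e}.
\]
Average over $Y_{\le t}$ and $x$, and use the first implication of \eqref{eq:near} to bound the mean of $p'$:
\[
\Pr[F_t>7\Delta_j]\le\mathrm e\Pr[c(Y_{t+1},T)>\Delta_j]+\frac{\mathrm e}{\lambda}\,I(S;Y_{t+1}\mid Y_{\le t}).
\]
Multiply by $7\Delta_j$ and sum over $j$ and $t$. By \eqref{eq:dyadic}, \eqref{eq:info} and Lemma~\ref{lem:sketch},
\[
\sum_{t=0}^s\E\min(F_t,D)\le14\mathrm e\,\E\,\Phi(y)+\frac{1400\mathrm e\,D\ln m}{\lambda}.\qedhere
\]
\end{proof}

The law of $A_s$ solves a finite linear program that depends only on the network, $d$, $s$ and $k$. In particular, it uses no prior information about the agents.

\begin{mechanism}\label{mec:large}
Fix an integer $k\ge2$. Independently draw the maps $A_s$ and a uniform order of the agents, with reports $X_1,\dots,X_n$.

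Let $\tau$ be the first index with $\Phi(X_1,\dots,X_\tau)>kD$, or $\tau=n$ if there is none.

Take a tree attaining $\Phi(X_1,\dots,X_\tau)$ and extend it by Lemma~\ref{lem:serve}(b) to serve $X_1,\dots,X_\tau$. Break ties by a fixed rule that depends only on these reports.

If $\tau<n$, add the $k$ trees $A_s(X_1,\dots,X_s)$, where $s$ is the largest power of two less than $\tau$. Return the union.
\end{mechanism}

\begin{theorem}\label{thm:large}
Mechanism~\ref{mec:large} is universally GSP, returns rooted ranges, has length factor $6(k+1)$, and has approximation ratio $O(1+\log m/(k\log k))$ for the social cost. For $\beta\ge18$, the choice $k=\lfloor\beta/6\rfloor-1$ gives length factor $\beta$ and ratio $O(1+\log m/(\beta\log\beta))$.
\end{theorem}
\begin{proof}
Fix the random choices. Every output is $H$-confined. The first $\tau$ agents are served, so none of them can gain. A group consisting of later agents cannot change the output. Hence the mechanism is universally GSP.

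One report increases $\Phi$ by at most $D$, so $\Phi(X_1,\dots,X_\tau)\le(k+1)D$. Extending a tree $T\in\mathcal T$ to serve $x$ adds length at most $2\hat c(x,T)$. The total length is thus at most $D+2(k+1)D+kD=6(k+1)d$.

Take $T^*\in\mathcal T$ from Lemma~\ref{lem:opt}. By \eqref{eq:basic}, $\varphi(x)\le D+c(x,T^*)$. So a served agent pays at most $c(x,T^*)$, and the part of any other agent's cost above $D$ is also at most $c(x,T^*)$. The social cost is therefore at most
\[
2\,\OPT+\sum_{i>\tau}F_{s,i},\qquad\text{where }F_{s,i}=\min_{T\in A_s(X_1,\dots,X_s)}\hat c(X_i,T)
\]
and $s$ is the value used by the mechanism.

Now fix any power of two $s$ and a position $i$ with $s<i\le n$. Put $a_t=\hat c(X_t,T^*)/D$ and $B=\{1,\dots,\min(2s,n)\}\cup\{i\}$. Let $\mathcal E$ be the event that
\[
\sum_{t\in B}a_t>k\qquad\text{and}\qquad\Phi(X_1,\dots,X_s,X_i)\le(k+1)D.
\]
If $s<\tau\le2s$ and $\tau<i$, then $\mathcal E$ occurs. Moreover, $\mathcal E$ is invariant under permutations of the positions $1,\dots,s,i$. Condition on the agents in all other positions. This determines whether $\mathcal E$ occurs and leaves the remaining $s+1$ agents in uniform order. Lemma~\ref{lem:predict} gives
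\[
\E[\one_{\mathcal E}F_{s,i}]\le\Pr[\mathcal E]\cdot O\Big(\frac Ds\Big(k+\frac{\log m}{\log k}\Big)\Big).
\]

Let $\alpha=2\,\OPT/(nD)$. Then $\E\,a_t\le\alpha$, and $\E\,a_ta_{t'}\le\alpha^2$ for $t\ne t'$, since the sampling is without replacement. On $\mathcal E$ we have $\sum_{t\ne t'\in B}a_ta_{t'}\ge k(k-1)\ge k^2/2$. As $|B|\le3s$, Markov's inequality yields $\Pr[\mathcal E]\le\min\big(1,(5s\alpha/k)^2\big)$. Sum over $s$ using \eqref{eq:sum}, and then over the at most $n$ positions $i$. The expected social cost is at most
\[
2\,\OPT+O\Big(\frac{nD\alpha}{k}\Big(k+\frac{\log m}{\log k}\Big)\Big)=O\Big(1+\frac{\log m}{k\log k}\Big)\cdot\OPT.\qedhere
\]
\end{proof}

\section{Inapproximability Results for Randomized Mechanisms}\label{sec:lower}

In this section ranges are arbitrary. They may be disconnected and may cover any part of any arc.

\begin{theorem}\label{thm:lower}
For all $\beta\ge1$, $m\ge2$ and $d>0$, there are an acyclic network with $m$ vertices and a number $n\le m$ of agents such that every randomized SP mechanism with length factor $\beta$ has approximation ratio
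\[
\Omega\Big(1+\frac{\log m}{\beta\log(2\beta)}\Big)
\]
for the social cost.
\end{theorem}

\subsection{The Network}

Let $r\ge1$ be an integer, write $[q]=\{1,\dots,q\}$, and set
\[
b=\lceil\beta\rceil,\qquad q=12b,\qquad L=64b,\qquad P=4rL,\qquad w_t=\frac d{P^t},\qquad\delta_t=\frac{w_t}{rL}=4w_{t+1}.
\]

Start with one arc $(v_0,o)$ of length $w_0=d$. For $t=1,\dots,L$, replace every arc $(u,v)$ of length $w_{t-1}$ as follows. Put $u_0=u$ and $u_P=v$, and create vertices $u_1,\dots,u_{P-1}$. For each $i\in[P]$ and each $\sigma\in[q]^r$, create a vertex $u_{i,\sigma}$, an arc $(u_{i-1},u_{i,\sigma})$ of length zero, and an arc $(u_{i,\sigma},u_i)$ of length $w_t$. The subgraph that this last arc eventually becomes is a \emph{branch} of \emph{level} $t$, with \emph{entrance} $u_{i,\sigma}$, \emph{exit} $u_i$ and \emph{label} $\sigma$.

Branches of the same level are arc-disjoint. Every path from the entrance to the exit of a level-$t$ branch has length $w_t$. All paths from its entrance to $o$ have the same length $pw_t$, and we call $p\in[P^t]$ its \emph{position}. A path from $v_0$ to $o$ has length $d$ and traverses one branch for each level and position. Choosing these branches level by level, we can prescribe all their labels arbitrarily.

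A \emph{slot} is a triple $a=(t,p,j)$ with $t\in[L]$, $p\in[P^t]$ and $j\in[r]$. Write $\delta_a=\delta_t$, and note that
\[
\sum_a\delta_a=\sum_{t=1}^LP^tr\delta_t=d.
\]
For each slot $a=(t,p,j)$ and each $z\in[q]$, add two vertices.
\begin{itemize}
\item The vertex $\hi(a,z)$ has a zero-length arc to the entrance of every branch of level $t$ and position $p$ whose label has $\sigma_j=z$.
\item The vertex $\lo(a,z)$ has a zero-length arc to $\hi(a,z)$ and a \emph{direct} arc of length $\delta_a$ to $o$.
\end{itemize}
Agents at these two vertices can use the same branches, but the second has a cheap alternative. For every range $R$,
\begin{equation}\label{eq:low}
c(\lo(a,z),R)=\min\big(c(\hi(a,z),R),\ \delta_a-R_{(\lo(a,z),o)}\big).
\end{equation}

The first lemma says that no range helps most of the vertices $\lo(a,z)$.

\begin{lemma}\label{lem:low}
Every range $R$ satisfies $\sum_{a,z}\big(\delta_a-c(\lo(a,z),R)\big)\le3|R|$, and all terms are nonnegative.
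\end{lemma}
\begin{proof}
Nonnegativity follows from \eqref{eq:low}. The terms in which the direct arc attains the minimum sum to at most $|R|$. In any other term, of level $t$, the vertex $\hi(a,z)$ points to a branch whose entrance has cost less than $\delta_t\le w_t/2$. Such a branch contains covered length at least $w_t/2$, so level $t$ has at most $2|R|/w_t$ of them. Each is pointed to by $r$ vertices $\hi(a,z)$. Hence level $t$ contributes at most $2|R|r\delta_t/w_t=2|R|/L$.
\end{proof}

A mechanism might still serve $\hi(a,z)$ almost completely, leaving a cost just large enough to make the offer useless to $\lo(a,z)$. Call a level-$t$ branch \emph{tolled} under $R$ if the cost of its entrance lies in the \emph{window} $(w_{t+1}/4,\ w_t/4]$. Windows of different levels are disjoint. The point of the next lemma is that its bound does not grow with $L$.

\begin{lemma}\label{lem:toll}
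For every range $R$, the sum of $w_t$ over all tolled branches, of all levels $t$, is at most $4|R|$.
\end{lemma}
\begin{proof}
For a tolled branch $B$ of level $t$, take a cheapest path from its entrance to $o$, and let $\pi_B$ be the part up to its exit. Vertex costs do not increase along $\pi_B$. The path $\pi_B$ has length $w_t$, of which at least $3w_t/4$ is covered. We bound two kinds of tolled branches separately.

\textbf{Case 1.} The exit has cost greater than $w_{t+1}/4$. Then every vertex of $\pi_B$ has its cost in the window of level $t$. Such paths of different levels share no vertex, and those of the same level share no arc. These branches contribute at most $4|R|/3$.

\textbf{Case 2.} The exit has cost at most $w_{t+1}/4$. Call such a tolled branch \emph{falling}. If $\pi_B$ uses an arc of a branch of level $t'>t$, it traverses that branch from entrance to exit. If that branch is falling, the vertex cost drops from above $w_{t'+1}/4$ to at most $w_{t'+1}/4$. This can happen only once along $\pi_B$ for each $t'$.

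For each falling branch $B$, delete from $\pi_B$ all arcs in falling branches of levels $t'>t$. The deleted length is at most $\sum_{t'>t}w_{t'}\le w_t/4$, so covered length at least $w_t/2$ remains. The remaining arc sets are pairwise disjoint. Hence the falling branches contribute at most $2|R|$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use one agent for each pair $(a,z)$, and draw a profile as follows. Independently, each slot is \emph{open} with probability $1/2$, and is \emph{claimed by $z$} with probability $1/(2q)$ for each $z\in[q]$. Agent $(a,z)$ is at $\hi(a,z)$ if $a$ is claimed by $z$, and at $\lo(a,z)$ otherwise.

In every such profile, some path from $v_0$ to $o$ has labels that agree with all claims. Covering it gives cost zero to all agents at vertices $\hi(a,z)$. Every other agent pays at most $\delta_a$. Thus $\OPT\le qd$.

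Let $f$ be an SP mechanism with length factor $\beta$ and ratio $\rho$, and let $R$ be its output on the random profile $\mathbf x$. We bound the expectation of
\[
\Psi=\sum_{(a,z):\ a\text{ claimed by }z}\min\big(c(\hi(a,z),R),\ \delta_a\big)
\]
from both sides.

\textbf{Lower bound on $\Psi$.} By Lemma~\ref{lem:low},
\[
\E\sum_{a\text{ open}}\ \sum_zc(\lo(a,z),R)\ge\frac{qd}2-3\beta d\ge\frac{qd}4.
\]
Fix $(a,z)$ and the states of all other slots. When $a$ is open, agent $(a,z)$ can report $\hi(a,z)$, which produces the profile in which $a$ is claimed by $z$. Strategyproofness and \eqref{eq:low}, averaged over the other slots, give
\[
\E\big[c(\lo(a,z),R)\mid a\text{ open}\big]\le\E\big[\min(c(\hi(a,z),R),\delta_a)\mid a\text{ claimed by }z\big].
\]
The second conditioning event is $1/q$ times as likely as the first. Summing over $(a,z)$ yields $\E\,\Psi\ge d/4$.

\textbf{Upper bound on $\Psi$.} Fix the profile and $R$. Consider a term of level $t$, and write $c=c(\hi(a,z),R)$.
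\begin{itemize}
\item The terms with $c\le w_{t+1}/4=\delta_t/16$ sum to at most $d/16$.
\item If $c>w_t/4$, the term is at most $\delta_t\le4c/(rL)$. These terms sum to at most $4\,\SC(\mathbf x,R)/(rL)$.
\item Otherwise $c$ is the cost of the entrance of a tolled branch to which $\hi(a,z)$ points. Each tolled branch accounts for at most $r$ terms, of total value at most $r\delta_t=w_t/L$. By Lemma~\ref{lem:toll}, these terms sum to at most $4\beta d/L\le d/16$.
\end{itemize}
Taking expectations, we obtain $d/4\le d/8+4\rho qd/(rL)$. Therefore
\[
\rho\ge\frac{rL}{32q}=\frac r6.
\]

\textbf{The number of vertices.} Level $t$ has $(Pq^r)^t$ branches and contributes at most $4(Pq^r)^t$ vertices, including those of its slots. Since $P\le q^{3r}$, the network has at most $(Pq^r)^{L+1}\le q^{260rb}$ vertices. It is acyclic and has more vertices than agents. Choose $r=\lfloor\ln m/(260\,b\ln q)\rfloor$. If $r\ge1$, the bound $r/6$ proves the theorem. If $r=0$, a constant bound suffices, and one agent at the tail of a single arc of length $2\beta d$ gives $\rho\ge1/2$. In either case, pad the network to $m$ vertices with unused vertices that have an arc to $o$.
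\end{proof}

Zero-length arcs are only a convenience. Giving them length $\theta>0$ changes each cost by at most $m\theta$, so the same proof gives a bound that tends to $r/6$ as $\theta\to0$.

Let $\rho^*(m,\beta)$ be the infimum of all $\rho$ such that, for every network with $m$ vertices and all $d$ and $n$, some randomized SP mechanism with length factor $\beta$ has ratio $\rho$ for the social cost.

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$. For all $m\ge2$ and $\beta\ge2+\epsilon$,
\[
\rho^*(m,\beta)=\Theta\Big(1+\frac{\log m}{\beta\log\beta}\Big),
\]
with constants depending only on $\epsilon$. The upper bound is attained by universally GSP mechanisms that return rooted ranges.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For $\beta\ge18$, the upper bound is Theorem~\ref{thm:large}. For $\beta<18$, use Theorem~\ref{thm:small} with $h=2$ and parameter $\min(\epsilon/2,1)$.
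\end{proof}

\section{Conclusion}

For agents at the vertices of a directed network, we determined how extra length reduces the worst-case social cost ratio of randomized strategyproof mechanisms, for all length factors $\beta\ge2+\epsilon$. Every constant factor above $2$ gives ratio $\Theta(\log m)$, and a constant ratio becomes possible at $\beta=\Theta(\log m/\log\log m)$. For fixed $1<\beta\le2$, our upper bound has an additional factor $\log(2n)$, and we do not know whether it is needed. We also leave open the tradeoff for deterministic mechanisms and for planar directed networks.

\end{document}
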